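# Online Nonstochastic Control with Static Constraints Enforced at Every Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which static constraints an online controller can respect in every round while competing with the best linear controller that is feasible in hindsight. For a constraint that confines an output $Cx+Du$ to a bounded convex set, the answer is determined by the zeros of that output. If they lie inside the unit circle, zero violation is compatible with $\tilde O(\sqrt T)$ regret, without Slater's condition. If some lie on the circle and none outside, the optimal regret at anytime violation $\epsilon$ is $\tilde\Theta(\sqrt T+\epsilon^{-\gamma})$, where $\gamma$ is given by their Jordan structure and the growth of the costs. If a zero lies outside the circle, or the constraint is on the state alone, sublinear regret forces a constant violation. The lower bounds hold plant by plant. For a single affine inequality, only the real zeros in $[1,\infty]$ matter.

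## 1 Introduction

Online controllers are mostly judged by sums, such as total cost or total violation. Some constraints cannot be judged this way. A motor cannot exceed its thrust limit in one round and repay the excess later. For such a constraint, what matters is the largest violation in any round.

Zero violation and $\tilde O(\sqrt T)$ regret are achievable when the competing controllers must be safe for *every* disturbance sequence [3, 4]. That benchmark is conservative and can be empty. Liu, Yang and Ying [1] use a stronger one, the best linear controller that is feasible on the *realized* sequence. They state that sublinear regret against it is compatible with $o(1)$ anytime violation of any convex static constraint. Example 1 below shows that this fails in general. We therefore ask for which plants and constraints it holds, and at what price.

We study the linear system
$$x_{t+1}=Ax_t+Bu_t+w_t$$
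with adversarial costs and disturbances, and a known constraint on $Cx_t+Du_t$. The learner cannot tell which controllers will remain feasible. It must sometimes abandon one for another, and it then inherits a state error. The new controller may run along the boundary of the constraint, leaving only the allowed violation $\epsilon$ for removing that error. The evolution of an error whose output is pinned is called the zero dynamics.

Let $k$ be the size of the largest Jordan block of the zero dynamics on the unit circle. Set $k=\infty$ if a zero lies outside the circle or $D$ lacks full row rank. For costs growing like $\|(x,u)\|^q$, put $\gamma=q(k-1)+1$. Our results are as follows (see Table 1).

- If $k=0$, we obtain zero violation and $O(\sqrt{T\log T})$ regret. If $1\le k<\infty$, we obtain violation $\epsilon$ and regret $\tilde O(\sqrt T+\epsilon^{-\gamma})$. The prices of learning and of safety add rather than multiply (Theorem 1).
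- With a Slater margin $\delta$, every finite $k$ allows zero violation and regret $\tilde O(\sqrt{T/\delta}+\delta^{-\gamma})$ (Theorem 2).
- The terms $\epsilon^{-\gamma}$ and $\delta^{-\gamma}$ are necessary, and $k=\infty$ forces constant violation even with a small fixed margin. This holds for every controllable plant and every bounded constraint on at most $\dim x$ outputs (Theorem 3).
- A one-sided affine constraint obeys the same trichotomy, with only its real positive zeros counted (Theorem 4).

| Result | Benchmark is feasible | Index | Fixed Slater margin | Anytime violation at $\tilde O(\sqrt T)$ regret |
|---|---|---|---|---|
| [3, 4] | for all disturbances | any | needed | $0$ |
| Theorem 1 | in hindsight | $k=0$ | no | $0$ |
| Theorems 1, 3 | in hindsight | $1\le k<\infty$ | no | $\tilde\Theta(T^{-1/(2\gamma)})$ |
| Theorem 2 | in hindsight | $1\le k<\infty$ | yes | $0$ |
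| Theorems 1, 3 | in hindsight | $k=\infty$ | none or small | $\Theta(1)$ |

*Table 1: Our results and the closest earlier guarantees.*

### 1.1 Related work

**Online control with constraints.** We use the disturbance-action policies of [2], and the benchmark and violation metrics of [1]. Safety in every round is also studied in [5], which assumes a safe baseline controller, and in [6], which treats storage systems.

Our controller follows the counterfactual tracking scheme of Xu [7], who learns a reference trajectory and charges a recovery cost for each change of it. Inputs are unconstrained in [7], so one recovery law suffices. We need two, running at different speeds.

**Online learning with constraints.** Without memory, $\tilde O(\sqrt T)$ regret and cumulative violation are achievable [8], and [9] breaks the $\sqrt T$ barrier for violation in two dimensions. With memory, [10] obtains $\tilde O(\sqrt T)$ regret and $O(T^{3/4})$ cumulative violation. These bounds do not control individual rounds. Our solver combines the Steiner point method for nested convex sets [11] with the perturbed leader [12] and its smoothing analysis [13], and adds a restart rule.

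**Constrained stabilization.** Saberi, Han and Stoorvogel [14] classify constraints by the zeros of the constrained output in order to decide stabilizability. Our slow recovery is a form of low-gain control [15]. Returning to a nominal trajectory under saturation is the goal of anti-windup design [16], and the special role of positive eigenvalues for one-sided inputs goes back to [17]. These works involve no learning. We show that the same structure determines minimax regret, and we compute the rates.

## 2 Online Control with an Anytime Static Constraint

The matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, the horizon $T$ and the static constraint $l$ are known, and $x_1=0$. In round $t$ the learner observes $x_t$ and chooses $u_t$. It then observes a cost $c_t$ and an adversarial constraint $d_t$. Write $z_t=(x_t,u_t)$.

**Regret.** Fix $\kappa\ge1$ and $\rho\in(0,1)$. The class
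$$\mathcal K=\{K:\ \|K\|\le\kappa,\ \ \|(A-BK)^j\|\le\kappa^2(1-\rho)^j\ \ \forall j\ge0\}$$
contains all $(\kappa,\rho)$-strongly stable gains. Let $z_t^K$ be the trajectory of $u=-Kx$ under the realized disturbances. A gain is *feasible* if $l(z^K_t)\le0$ and $d_t(z_t^K)\le0$ for all $t\le T$. As in [1], we assume that a feasible gain exists, and we let $K^*\in\mathcal K$ be the cheapest one. Then
$$\mathcal R(T)=\sum_{t=1}^T c_t(z_t)-\sum_{t=1}^T c_t(z_t^{K^*}).$$

**Constraint violation.** The anytime violation is $\mathcal V_l(t)=l(z_t)$. The hard violation is $\mathcal V_d(T)=\sum_t d_t^+(z_t)$.

**Example 1.** Let $x_{t+1}=u_t+w_t$ with $|w_t|\le1/2$, and take $l=x^2-1$, $c_t=-x$ and $d_t=-1$. The policy $u=0$ always has $l\le-3/4$, so Slater's condition holds.

Under $w_t\equiv1/4$, the controller $u=3x/4$ is feasible and has $x_t=1-(3/4)^{t-1}$. Consider a deterministic learner on this sequence. If $u_t\le5/8$ for all $t<T$, its regret is at least $T/8-4$. If $u_t>5/8$ in some round $t<T$, changing that round's disturbance to $1/2$ gives $\mathcal V_l(t+1)>1/4$.

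Hence Theorems 1 and 2 of [1] cannot hold as stated. Their proofs treat $l$ as one fixed function of the policy weights, but that function depends on recent disturbances. The example does not concern their third theorem, which assumes i.i.d. noise.

### 2.1 Preliminaries on zeros and policies

**Assumption 1.** The pair $(A,B)$ is controllable and $\|w_t\|\le W$. The functions $c_t,d_t$ are convex, and for a fixed $q\ge1$ their subgradients at $z$ have norm at most $(1+\|z\|)^{q-1}$.

**Assumption 2.** We have $l(z)=\ell(Ez)$, where $E=[C\ D]$ has full row rank $p$, the function $\ell:\mathbb R^p\to\mathbb R$ is convex, and $l_0:=-\ell(0)>0$.

After scaling, $q=1$ covers Lipschitz costs and $q=2$ covers quadratic costs. Throughout, $T$ is sufficiently large. The symbols $\lesssim$, $O$ and $\Omega$ hide constants depending on the plant, $l,q,\kappa,\rho$ and $W$, and a tilde also hides powers of $\log T$.

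Suppose that $D$ has rank $p$, and let $D^\dagger$ be its pseudoinverse. Put
$$A_0=A-BD^\dagger C,\qquad B_0=B(I-D^\dagger D).$$
Let $S$ have full row rank, with kernel equal to the reachable subspace of $(A_0,B_0)$. Define $Z$ by $SA_0=ZS$, and let $\Gamma=SBD^\dagger$. Since $Ax+Bu=A_0x+B_0u+BD^\dagger(Cx+Du)$, we have
$$S(Ax+Bu)=Z\,Sx+\Gamma\,(Cx+Du).\tag{1}$$
Thus $Sx$ can be influenced only through the constrained output. The eigenvalues of $Z$ are the invariant *zeros* of $(A,B,C,D)$. If $D$ is invertible, one may take $Z=A-BD^{-1}C$.

**Definition 1 (Index).** Set $k=\infty$ if $D$ has rank less than $p$ or some zero has modulus greater than $1$. Otherwise, $k$ is the size of the largest Jordan block of $Z$ on the unit circle, with $k=0$ if there is none. For $1\le k<\infty$, let $\gamma=q(k-1)+1$.

For an input constraint ($C=0$, $D=I$), the zeros are the eigenvalues of $A$. For a state constraint ($D=0$), we have $k=\infty$.

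**Definition 2 (Disturbance-action policies).** Fix a stabilizing gain $K_0$, a constant $a$ and a memory $H$. Let $\mathcal M$ be the Euclidean unit ball of weights $\mathbf M=(\mathbf M^{[1]},\dots,\mathbf M^{[H]})$, whose dimension is $N=mnH$. Write $z_t(\mathbf M)$ for the trajectory of
$$u_t=-K_0x_t+a\sum_{i=1}^H(1-\rho)^{i/2}\,\mathbf M^{[i]}w_{t-i},$$
where $w_s=0$ for $s\le0$.

For large $a$, this class contains the fixed-weight policies of [1]. We choose $a$ and $H$ as in the following lemma.

**Lemma 1.** *For a sufficiently large constant $a$ and a suitable $H=\Theta(\log T)$, the map $\mathbf M\mapsto z_t(\mathbf M)$ is affine, $O(1)$-bounded and $O(1)$-Lipschitz on $\mathcal M$. For each $K\in\mathcal K$, some $\mathbf M\in\mathcal M$ satisfies $\|z_t(\mathbf M)-z_t^K\|\le T^{-3}$ for all $t$.*

The next assumption is used only in Theorem 2.

**Assumption 3 (Slater margin).** For a known $\delta\in[1/T,1]$, some unknown $\mathbf M\in\mathcal M$ satisfies $l(z_t(\mathbf M))\le-\delta$ for all $t\le T$.

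## 3 The Two-Speed Tracking Algorithm

As in system level synthesis [18], a *response* is a sequence of real matrices $\Phi_j=(\Phi_j^x;\Phi_j^u)$ with
$$\Phi_0^x=I,\qquad \Phi^x_{j+1}=A\Phi_j^x+B\Phi_j^u.$$
It specifies how to remove a state error $r$, namely along the trajectory $\Phi_jr$.

Let $\omega=T^{-2}$. Before acting in round $t$, the learner knows the compact convex set
$$\mathcal F_t=\{\mathbf M\in\mathcal M:\ l(z_s(\mathbf M))\le l_0\omega\ \ \forall s\le t,\quad d_s(z_s(\mathbf M))\le\omega\ \ \forall s<t\}.$$
These sets are nested, and by Lemma 1 they all contain the weights approximating $K^*$.

The solver of Section 4 has a rate $\eta$ and selects $\mathbf M_t\in\mathcal F_t$. We call
$$J_t=\big(\|\mathbf M_{t+1}-\mathbf M_t\|-3\eta\big)^+$$
its *jump*.

> **Two-Speed Tracking**
>
> **Parameters:** a rate $\eta\in[\omega,\sqrt{N/(2T)}]$ and two responses $\Phi',\Phi''$.
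>
> For $t=1,\dots,T$:
> 1. **Observe** $x_t$, recover $w_{t-1}$, and obtain $\mathbf M_t\in\mathcal F_t$ from the solver.
> 2. **Set** the reference $\hat z_t=(1-\omega)z_t(\mathbf M_t)$.
> 3. **Split**, if $t\ge2$, the mismatch $r_{t-1}=A\hat x_{t-1}+B\hat u_{t-1}+w_{t-1}-\hat x_t$ into parallel parts $r'_{t-1}+r''_{t-1}$ in the ratio $\eta:J_{t-1}$.
> 4. **Apply** the input component of $\hat z_t+\sum_{s<t}\big(\Phi'_{t-1-s}r'_s+\Phi''_{t-1-s}r''_s\big)$.
> 5. **Send** the solver a subgradient $g_t$ of $\mathbf M\mapsto c_t(z_t(\mathbf M))$ at $\mathbf M_t$, divided by a fixed constant so that $\|g_t\|\le1$.

The part $r'$ comes from ordinary learning. It is small and can be removed quickly. The part $r''$ comes from abandoning infeasible policies. It can be large, and must be removed slowly.

### 3.1 Guarantees without Slater's condition

**Theorem 1.** *Under Assumptions 1 and 2, Two-Speed Tracking with suitable parameters has the following guarantees on every sequence.*

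*(a) If $k=0$, then $\mathcal V_l(t)\le0$ for all $t$, and $\mathcal R(T),\mathcal V_d(T)\lesssim\sqrt{T\log T}$.*

*(b) If $1\le k<\infty$ and $\epsilon\in[1/T,1]$, then $\mathcal V_l(t)\le\epsilon$ for all $t$, and*
$$\mathcal R(T),\ \mathcal V_d(T)\lesssim\sqrt{T\log T}+\epsilon^{-\gamma}(\log T)^{2q+2\gamma}.$$

*(c) For every $k\le\infty$, we have $\mathcal V_l(t)\lesssim1$ and $\mathcal R(T),\mathcal V_d(T)\lesssim\sqrt{T\log T}$. For every $\epsilon$ above a constant multiple of $\sqrt{\log T/T}$, only $O(\epsilon^{-1}\log^2T)$ rounds have $\mathcal V_l(t)>\epsilon$.*

**Remark 1.** Part (c) repairs the anytime claim of [1] for arbitrary static constraints: violation $O(1/\log T)$ holds outside $O(\log^3T)$ rounds. Parts (a) and (c) also improve on the $\tilde O(T^{2/3})$ regret and hard violation stated there.

### 3.2 Guarantees with Slater's condition

With a margin, the learner can create slack by leaning toward a strictly feasible policy while a recovery is in progress.

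**Theorem 2.** *Under Assumptions 1–3, if $1\le k<\infty$, a variant of the algorithm has $\mathcal V_l(t)\le0$ for all $t$, and*
$$\mathcal R(T),\ \mathcal V_d(T)\le\tilde O\big(\sqrt{T/\delta}+\delta^{-\gamma}\big).$$

### 3.3 Lower bounds

A *$\delta$-instance* is a sequence fixed in advance, satisfying Assumption 1, in which $d_t\equiv-1$ and some $K\in\mathcal K$ has $l(z_t^K)\le-\delta$ for all $t$. An algorithm is *$(\epsilon,\delta)$-safe* if, on every $\delta$-instance, $\max_t\mathcal V_l(t)\le\epsilon$ with probability at least $3/4$. Algorithms may be randomized, with integrable inputs.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $Y=\{\ell\le0\}$ be bounded, and let $p\le n$. Suppose that $\kappa$, $1/\rho$ and $W$ exceed thresholds depending on the plant and $l$. There is $\epsilon_0>0$ such that the following holds for all $\epsilon,\delta\ge0$ with $\epsilon+\delta\le\epsilon_0$.*

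*If $D$ has rank less than $p$, no algorithm is $(\epsilon,\delta)$-safe. Otherwise, every $(\epsilon,\delta)$-safe algorithm has, on some $\delta$-instance, expected regret*

*(a) $\Omega(\sqrt T)$ if $k=0$;*

*(b) $\Omega\big(\sqrt T+\min\{T,(\epsilon+\delta)^{-1}\}^\gamma\big)$ if $1\le k<\infty$;*

*(c) $e^{\Omega(T)}$ if $k=\infty$.*

**Remark 2.** Taking $\delta=0$ shows that Theorem 1 is tight up to logarithms. For $\delta\ge2/T$, Lemma 1 shows that a $\delta$-instance satisfies Assumption 3 with margin $\delta/2$. So the term $\delta^{-\gamma}$ in Theorem 2 is also necessary. Some threshold on $W$ is unavoidable, because very small disturbances never activate the constraint.

### 3.4 One-sided affine constraints

Let $p=1$ and $l(z)=Cx+Du-1$. Set $k^+=\infty$ if $D=0$ or some zero lies in $(1,\infty)$. Otherwise, let $k^+$ be the size of the largest Jordan block of $Z$ at $1$, or $0$ if there is none. Put $\gamma^+=q(k^+-1)+1$.

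**Theorem 4.** *For this constraint, Theorems 1 and 2 hold with $(k^+,\gamma^+)$ in place of $(k,\gamma)$, using a modified recovery.*

*Conversely, let $\kappa,1/\rho,W$ be large and $\epsilon+\delta$ small, as in Theorem 3. Every $(\epsilon,\delta)$-safe algorithm has expected regret $\Omega(\sqrt T)$ on some $\delta$-instance. The bound improves to*

- *$\Omega\big(\sqrt T+\min\{T,(\epsilon+\delta)^{-\gamma^+}\}\big)$ if $1\le k^+<\infty$;*
- *$\Omega(T)$ if $k^+=\infty$.*

### 3.5 A roadmap to the proofs

**Tracking error.** Since $\hat x_1=x_1=0$, induction using the definition of a response gives
$$z_t-\hat z_t=\sum_{s<t}\big(\Phi'_{t-1-s}r'_s+\Phi''_{t-1-s}r''_s\big).\tag{2}$$
The reference is feasible, so anytime violation is controlled by $E(z_t-\hat z_t)$. Excess cost is controlled by all of $z_t-\hat z_t$. The next lemma trades one against the other.

**Lemma 2.** *There is a fast response $\Phi^{\rm f}$ with $\Phi_j^{\rm f}=0$ for $j\ge n$. If $D$ has rank $p$, there is a silent response $\Phi^{\rm s}$ with $E\Phi^{\rm s}_j=0$ for all $j$, and it is absolutely summable when $k=0$.*

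*If $1\le k<\infty$, then for each integer $\tau\ge1$ there is a slow response $\Phi^\tau$ with*
$$\|E\Phi^\tau_j\|\lesssim\frac{\mathbb 1\{\tau\le j\le3n^2\tau\}}{\tau},\qquad \Big(\sum_j\|\Phi_j^\tau\|^s\Big)^{1/s}\lesssim\tau^{k-1+1/s}\quad(s=1,q).$$

**Regret.** Removing a unit error with slack $\epsilon$ therefore costs about $\epsilon^{-\gamma}$. Section 4 shows that the jumps sum to $O(\log^2T)$, so this price is multiplied only by logarithms. Details are in Appendices C and D.

**Lower bounds.** We separate two feasible gains, so that the learner is far from one of them. We then hold that gain on the boundary, in the direction in which the learner needs to push. Identity (1) shows that the error persists. Details are in Appendices E and F.

## 4 A Solver with Small Total Jump

The solver receives nonempty compact convex sets $\mathcal M\supseteq\mathcal F_1\supseteq\mathcal F_2\supseteq\cdots$ and vectors $\|g_t\|\le1$. Let $\mathbf U\in\mathbb R^N$ have density proportional to $e^{-\|\mathbf U\|}$. Define
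$$\operatorname{St}(\mathcal F,\mathbf G)=\mathbb E\Big[\arg\min_{\mathbf M\in\mathcal F}\langle\mathbf G+\mathbf U,\mathbf M\rangle\Big].$$
For $\mathbf G=0$ this is the Steiner point of $\mathcal F$.

> **Restarted Steiner Solver**
>
> **Initialize:** $\alpha=\eta$, $\mathbf G=0$, $\Lambda=0$.
>
> For $t=1,\dots,T$:
> 1. **Test** the *lead* $\min_{\mathbf M\in\mathcal F_t}\langle\mathbf G,\mathbf M\rangle-\Lambda$. If it is at least $4N$, halve $\alpha$ and reset $\mathbf G$ and $\Lambda$ to zero.
> 2. **Output** any $\mathbf M_t\in\mathcal F_t$ within distance $\eta$ of $\operatorname{St}(\mathcal F_t,\mathbf G)$.
> 3. **Update** $\mathbf G\leftarrow\mathbf G+\alpha g_t$ and $\Lambda\leftarrow\Lambda+\alpha\langle g_t,\mathbf M_t\rangle$.

The idea is that large forced movement implies a lead over every surviving point. That lead pays for a restart at half the rate.

**Lemma 3.** *Let $\eta^2T\le N/2$, and put $V=2(6N+2)(2+\log_2T)$. For every $\mathbf M\in\mathcal F_T$,*
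$$\sum_{t=1}^T\langle g_t,\mathbf M_t-\mathbf M\rangle\le\frac{2N}\eta,\qquad\sum_{t<T}J_t\le\frac V2.$$

In our application $N=\Theta(\log T)$, so $V=\Theta(\log^2T)$.

**Remark 3.** An average of $O(\eta^{-2}\log T)$ independently sampled minimizers lies in $\mathcal F_t$. By the vector Hoeffding inequality, it meets the accuracy in step 2 in all rounds with probability at least $1-1/T$. With this failure probability, the controller needs only polynomially many convex programs.

## 5 Examples

We apply the theory to the two plants used in [1], taking one constraint at a time. The lower bounds refer to adversarial disturbances that are large enough for Theorems 3 and 4.

**Quadrotor vertical flight.** With drag, the plant has a simple eigenvalue at $1$ and one stable eigenvalue. The thrust interval therefore has $k=1$. Without a Slater margin, the least violation compatible with $\tilde O(\sqrt T)$ regret is $\tilde\Theta(T^{-1/2})$.

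Without drag, $k=2$, and quadratic costs give $\gamma=3$. The least violation rises to $\tilde\Theta(T^{-1/6})$, and violation $T^{-1/3}$ already forces linear regret. The altitude ceiling has $k^+=\infty$.

**Room temperature.** This plant is stable. The airflow interval has $k=0$ and can be enforced exactly. The temperature band has $k=\infty$.

**One side versus two.** For $x_{t+1}=-2x_t+u_t+w_t$, enforcing $|u_t|\le1$ forces exponential regret. Enforcing only $u_t\le1$ allows regret $O(\sqrt{T\log T})$.

## 6 Conclusions

Against controllers that are feasible in hindsight, the zeros of a static constraint determine whether it can be enforced in every round and what enforcement costs. The trade-off without a Slater margin is tight up to logarithms for bounded constraints with $p\le n$. For a half-space it is tight throughout the range of sublinear regret. We have not classified other constraint sets, and we do not claim that the term $\sqrt{T/\delta}$ is optimal for every plant.

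## References

1. X. Liu, Z. Yang, L. Ying. Online nonstochastic control with adversarial and static constraints. ICML, 2023. Theorem numbers refer to arXiv:2302.02426.
2. N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh. Online control with adversarial disturbances. ICML, 2019.
3. Y. Li, S. Das, N. Li. Online optimal control with affine constraints. AAAI, 2021.
4. N. Jiang, S. Hutchinson, M. Alizadeh. Online nonstochastic control with convex safety constraints. arXiv:2501.18039, 2025.
5. H. Zhou, V. Tzoumas. Safe non-stochastic control of linear dynamical systems. arXiv:2308.12395, 2023.
6. K. Asgari, M. J. Neely. Online constrained control of storage systems via simplex disturbance-action policies. arXiv:2609.07690, 2026.
7. Y. Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
8. A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
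9. H. Balasundaram, K. K. Mahendran, R. Vaze. Breaking the $O(\sqrt T)$ cumulative constraint violation barrier while achieving $O(\sqrt T)$ static regret in constrained online convex optimization. arXiv:2603.20671, 2026.
10. M. Abdullah, G. Iosifidis, S. E. Elayoubi, T. Chahed. Constrained online convex optimization with memory and predictions. arXiv:2603.21375, 2026.
11. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
12. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.
13. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
14. A. Saberi, J. Han, A. A. Stoorvogel. Constrained stabilization problems for linear plants. *Automatica*, 2002.
15. Z. Lin, A. Saberi. Semi-global exponential stabilization of linear discrete-time systems subject to input saturation via linear feedbacks. *Systems & Control Letters*, 1995.
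16. A. R. Teel, N. Kapoor. The $\mathcal L_2$ anti-windup problem: its definition and solution. European Control Conference, 1997.
17. M. E. Evans, D. N. P. Murthy. Controllability of discrete-time systems with positive controls. *IEEE Trans. Automatic Control*, 1977.
18. J. Anderson, J. C. Doyle, S. H. Low, N. Matni. System level synthesis. *Annual Reviews in Control*, 2019.
19. G. Pólya. Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich*, 1928.

## Appendix A. Analysis of the Solver

**Proof of Lemma 3.** Define
$$\operatorname{val}(\mathcal F,\mathbf G)=\mathbb E\min_{\mathbf M\in\mathcal F}\langle\mathbf G+\mathbf U,\mathbf M\rangle.$$
The minimum is a concave $1$-Lipschitz function of $\mathbf G+\mathbf U$, and its gradient is the minimizer almost everywhere. Differentiating either the integrand or the shifted density gives
$$\operatorname{St}(\mathcal F,\mathbf G)=\nabla_{\mathbf G}\operatorname{val}(\mathcal F,\mathbf G)=\mathbb E\Big[\frac{\mathbf U}{\|\mathbf U\|}\min_{\mathbf M\in\mathcal F}\langle\mathbf G+\mathbf U,\mathbf M\rangle\Big].$$
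Hence $\operatorname{St}$ is $1$-Lipschitz in $\mathbf G$. Shrinking the set raises the minimum, so for $\mathcal F'\subseteq\mathcal F$,
$$\|\operatorname{St}(\mathcal F',\mathbf G)-\operatorname{St}(\mathcal F,\mathbf G)\|\le\operatorname{val}(\mathcal F',\mathbf G)-\operatorname{val}(\mathcal F,\mathbf G).\tag{3}$$
Since $\mathbb E\mathbf U=0$ and $\mathbb E\|\mathbf U\|=N$, we also have
$$\operatorname{val}(\mathcal F,\mathbf G)\le\min_{\mathbf M\in\mathcal F}\langle\mathbf G,\mathbf M\rangle,\qquad\operatorname{val}(\mathcal F,0)\ge-N.$$

Consider an epoch $t_1,\dots,t_2$ between restarts, with rate $\alpha$. Let $\mathbf G_t,\Lambda_t$ be the values used in round $t$. At $t_2+1$, take their values before the reset, and put $\mathcal F_{T+1}=\mathcal F_T$. Define
$$P_t=\operatorname{val}(\mathcal F_t,\mathbf G_t)-\Lambda_t,\qquad a_t=\operatorname{val}(\mathcal F_{t+1},\mathbf G_{t+1})-\operatorname{val}(\mathcal F_t,\mathbf G_{t+1})\ge0.$$
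Smoothness of $\operatorname{val}$ and the accuracy of $\mathbf M_t$ give
$$P_{t+1}-P_t\ge a_t-\alpha^2/2-\alpha\eta\ge a_t-\tfrac32\eta^2.$$
Summing and using $\eta^2T\le N/2$, we obtain
$$\text{lead}_t\ge P_t\ge-2N+\sum_{s=t_1}^{t-1}a_s\qquad(t_1\le t\le t_2+1).\tag{4}$$

**Jumps.** The lead at $t_2$ is below $4N$, so $\sum_{s=t_1}^{t_2-1}a_s\le6N$. By (3) and the Lipschitz property, $J_t\le a_t$ for $t_1\le t<t_2$. A restart contributes at most $2$.

The lead never exceeds $2\alpha T$. A restart from rate $\eta2^{-i}$ therefore requires $2^i\le\eta T/(2N)\le T$. There are thus at most $2+\log_2T$ epochs, which proves the jump bound.

**Regret.** An epoch's regret against $\mathbf M\in\mathcal F_T$ is at most $-\text{lead}_{t_2+1}/\alpha$. By (4), this is at most $2N/\alpha$. If the epoch ends in a restart, it is at most $-4N/\alpha$.

With one epoch, the total is at most $2N/\eta$. With several, the gain in the penultimate epoch covers the last, so the total is nonpositive. ∎

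## Appendix B. Auxiliary Lemmas for the Controller

**Proof of Lemma 1.** By Cauchy–Schwarz, the disturbance term in Definition 2 has norm $O(\|\mathbf M\|)$, uniformly in $H$. It drives the stable system $A-BK_0$, which gives the first claims.

For $K\in\mathcal K$,
$$u_t^K=-K_0x_t^K+\sum_{i\ge1}(K_0-K)(A-BK)^{i-1}w_{t-i}.$$
Take $\mathbf M^{[i]}=a^{-1}(1-\rho)^{-i/2}(K_0-K)(A-BK)^{i-1}$. These weights decay geometrically and lie in $\mathcal M$ for large $a$. The omitted terms change the trajectory by $O((1-\rho)^H)$. ∎

**Proof of Lemma 2.** Every gain $K$ defines a response $(I;-K)(A-BK)^j$. By controllability, some gain makes $A-BK$ nilpotent. This gives $\Phi^{\rm f}$.

**Silent response.** Choose $K'$ so that $F=A_0-B_0K'$ is nilpotent on $\ker S$. The gain
$$K=D^\dagger C+(I-D^\dagger D)K'$$
satisfies $C-DK=0$ and $A-BK=F$. Let $\Phi^{\rm s}$ be its response.

Since $SF=ZS$, the minimal polynomial of $F$ divides $X^n$ times that of $Z$. Identify a sequence with its power series in $\zeta$. Then $\Phi^{\rm s}(\zeta)$ is rational. Its poles are at points $1/\lambda$, where $\lambda$ is a nonzero eigenvalue of $Z$, and their orders are at most the corresponding Jordan sizes. In particular, $\Phi^{\rm s}$ is summable if $k=0$.

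**Slow response.** For each distinct zero $\lambda$ on the unit circle, put
$$\varphi_\lambda(\zeta)=\frac1\tau\sum_{j=\tau}^{2\tau-1}(\lambda\zeta)^j.$$
Define
$$\pi=\prod_\lambda(1-\varphi_\lambda)^k,\qquad\Phi^\tau=\pi\Phi^{\rm s}+(1-\pi)\Phi^{\rm f}.$$
The polynomial $\pi$ is real, because the zeros are closed under conjugation. Responses are the solutions of $\Phi^x=I+\zeta[A\ B]\Phi$, so $\Phi^\tau$ is a response.

Norms below are norms of coefficient sequences. We have $\|\varphi_\lambda\|_1=1$ and $\|\varphi_\lambda\|_\infty=1/\tau$. The polynomial $1-\pi$ is a signed sum of fewer than $2^{n^2}$ nonempty products of the $\varphi_\lambda$. Each product has sup norm at most $1/\tau$ and support in $[\tau,2n^2\tau]$. The output bound follows from $E\Phi^\tau=(1-\pi)E\Phi^{\rm f}$.

For the second bound, write $1-\varphi_\lambda=(1-\lambda\zeta)\tilde\varphi_\lambda$. The polynomial $\tilde\varphi_\lambda$ has fewer than $2\tau$ coefficients, each of modulus at most $1$. By partial fractions, $\Phi^{\rm s}$ is a summable series plus constant matrix multiples of $(1-\lambda\zeta)^{-i}$, with $|\lambda|=1$ and $1\le i\le k$. Young's inequality gives
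$$\|\pi\,(1-\lambda\zeta)^{-i}\|_s\le2^{n^2}\|\tilde\varphi_\lambda\|_s\|\tilde\varphi_\lambda\|_1^{i-1}\lesssim\tau^{k-1+1/s}.$$
All remaining terms of $\Phi^\tau$ have bounded $\ell_1$ norm. ∎

## Appendix C. Proof of Theorem 1

**The reference.** By convexity,
$$l(\hat z_t)\le(1-\omega)l_0\omega-\omega l_0\le0.$$
Each trajectory $z_t(\mathbf M)$ obeys the dynamics, so
$$r_t=(1-\omega)\big(x_{t+1}(\mathbf M_t)-x_{t+1}(\mathbf M_{t+1})\big)+\omega w_t.\tag{5}$$
Thus $\|r_t\|\lesssim\eta+J_t$. The split gives $\|r'_t\|\lesssim\eta$ and $\|r_t''\|\lesssim J_t\le2$.

**Regret and hard violation.** Convexity and Lemmas 1 and 3 give
$$\sum_t\big[c_t(z_t(\mathbf M_t))-c_t(z_t^{K^*})\big]\lesssim N/\eta.$$
For $t<T$, the inclusion $\mathbf M_{t+1}\in\mathcal F_{t+1}$ gives
$$d_t^+(z_t(\mathbf M_t))\lesssim\omega+\|\mathbf M_{t+1}-\mathbf M_t\|.$$
The last round contributes $O(1)$, since $d_T(z_T^{K^*})\le0$.

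Put
$$\mathrm{Dev}=\sum_t\big(\|z_t-\hat z_t\|+\|z_t-\hat z_t\|^q\big).$$
The references are bounded, so Assumption 1 yields
$$\mathcal R(T),\ \mathcal V_d(T)\lesssim\frac N\eta+\eta T+V+\sum_t\|\hat z_t-z_t(\mathbf M_t)\|+\mathrm{Dev}.\tag{6}$$
The displayed sum is $O(\omega T)$.

**Anytime violation.** In each case below, $E(z_t-\hat z_t)$ is bounded by a constant. Since $\ell$ is Lipschitz on bounded sets,
$$l(z_t)\le l(\hat z_t)+O\big(\|E(z_t-\hat z_t)\|\big).\tag{7}$$

**Part (a).** Take $\eta=\sqrt{N/(2T)}$ and $\Phi'=\Phi''=\Phi^{\rm s}$. By (2), $Ez_t=E\hat z_t$, so $l(z_t)\le0$. The tracking errors are bounded and their norms sum to $O(\eta T+V)$. Apply (6).

**Part (b).** For a small constant $\nu_0\in(0,1]$, take
$$\eta=\min\{\sqrt{N/(2T)},\,\nu_0\epsilon\},\qquad\tau=\lceil V/(\nu_0\epsilon)\rceil,\qquad\Phi'=\Phi^{\rm f},\qquad\Phi''=\Phi^\tau.$$
By (2) and Lemma 2,
$$\|E(z_t-\hat z_t)\|\lesssim\eta+V/\tau\le2\nu_0\epsilon.$$
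The hidden constants here and in (7) do not depend on $\nu_0$. Hence $l(z_t)\le\epsilon$ for small $\nu_0$.

The fast part of (2) contributes $O(\eta T)$ to $\mathrm{Dev}$. By Minkowski's inequality, the slow part has $\ell_s$ norm $O(V\tau^{k-1+1/s})$ for $s=1,q$. Since $\gamma\ge k$,
$$\mathrm{Dev}\lesssim\eta T+V^q\tau^\gamma.$$
Substitute into (6), using $V\lesssim\log^2T$.

**Part (c).** Take $\eta=\sqrt{N/(2T)}$ and $\Phi'=\Phi''=\Phi^{\rm f}$. The regret and hard violation are bounded as in (a). By (7),
$$l(z_t)\lesssim\eta+\sum_{t-n\le s<t}J_s.$$
The right side is bounded. Its last term sums to $O(V)$ over $t$, which gives the count of exceptional rounds. ∎

## Appendix D. Proof of Theorem 2

Run a second copy of the solver, with all gradients zero, on the sets
$$\{\mathbf M\in\mathcal M:\ l(z_s(\mathbf M))\le-\delta\ \ \forall s\le t\}.$$
Call its output $\mathbf M_t^\circ$. Let $J_t$ now be the sum of the two solvers' jumps, so that $\sum_tJ_t\le V$.

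For a small constant $\nu_0\in(0,1]$, put
$$\bar\theta=\frac1{2\sqrt{\delta T}},\qquad\eta=\nu_0\delta\bar\theta,\qquad\tau=\Big\lceil\frac V{\nu_0\delta}\Big\rceil,\qquad\nu=\frac{2\log T}\tau\le\frac V\tau\le1.$$
Define
$$\beta_j=e^{-\nu\operatorname{dist}(j,[\tau,3n^2\tau])},\qquad\vartheta_t=\frac1{2V}\sum_{s<t}J_s\beta_{t-1-s},\qquad\theta_t=\bar\theta+\vartheta_t\le1.$$
The weight $\theta_t$ is known before $u_t$ is chosen. Replace the reference by
$$\hat z_t=(1-\omega)\,z_t\big((1-\theta_t)\mathbf M_t+\theta_t\mathbf M_t^\circ\big).$$
By convexity, $l(\hat z_t)\le-\delta\theta_t/2$.

Since $\beta_0=\omega$,
$$e^{-\nu}\vartheta_t\le\vartheta_{t+1}\le e^\nu\vartheta_t+\omega.\tag{8}$$
Formula (5), applied to the mixed weights, now gives $\|r_t\|\lesssim\eta+\nu\vartheta_t+J_t$. Split $r_t$ in the ratio $(\eta+\nu\vartheta_t):J_t$, and use $\Phi'=\Phi^{\rm f}$ and $\Phi''=\Phi^\tau$.

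**Anytime violation.** By (8), $\vartheta_s\le e^n\vartheta_t$ for $t-n\le s<t$. The fast part of (2) therefore has output $O(\eta+\nu\vartheta_t)$.

We have $\beta_j=1$ wherever $E\Phi_j^\tau\ne0$. The slow part therefore has output $O(V\vartheta_t/\tau)$. By (7),
$$l(z_t)\le-\frac{\delta\theta_t}2+O\Big(\eta+\frac{V\vartheta_t}\tau\Big)\le\delta\theta_t\Big(-\frac12+O(\nu_0)\Big)\le0$$
for small $\nu_0$.

**Regret and hard violation.** We have $\sum_t\vartheta_t\le\sum_{j\ge0}\beta_j\lesssim\tau$. Hence
$$\sum_t\|\hat z_t-z_t(\mathbf M_t)\|\lesssim\bar\theta T+\tau,\qquad\mathrm{Dev}\lesssim\eta T+\tau+V^q\tau^\gamma.$$
Substitution into (6) gives $\tilde O(\sqrt{T/\delta}+\delta^{-\gamma})$. ∎

## Appendix E. Proof of Theorem 3

We may assume that $\delta\le l_0/2$.

### E.1 Two nearby gains

Call $K$ *good* if it is stabilizing and $C-DK$ has rank $p$. Good gains form an open set, which we claim is nonempty.

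Since $E$ has rank $p\le n$, some $(n+m)\times n$ matrix $(X_1;X_2)$ makes $CX_1+DX_2$ have rank $p$. Perturb $X_1$ to be invertible. Then $K=-X_2X_1^{-1}$ satisfies the rank condition. That condition thus holds outside a proper algebraic set, so it holds for some stabilizing gain.

Fix $h\in\mathbb R^n\setminus\{0\}$ and a good gain $K_1$. Write $F_i=A-BK_i$. By controllability, there are $j_0<n$ and $b\in\mathbb R^m$ with $h^\top F_1^{j_0}Bb>0$. For a unit vector $g$ and a small constant $\alpha>0$, let
$$K_2=K_1+\alpha bg^\top.$$
Both gains are good, and both lie in $\mathcal K$ when $\kappa$ and $1/\rho$ are large. For small $\alpha$, both satisfy $l\le-l_0/2$ under each of the disturbance sequences of size $O(\alpha)$ used below.

The *prelude* is the sequence $w_1=\alpha g$, $w_2=-\alpha F_2g$, followed by zeros. Under it, $x^{K_2}_{3+j}=0$ and $x^{K_1}_{3+j}=\alpha^2F_1^jBb$. At time $t_0=3+j_0$,
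$$h^\top\big(x^{K_1}_{t_0}-x_{t_0}^{K_2}\big)=:2\Delta>0.\tag{9}$$
This difference does not depend on $w_{t_0-1}$.

### E.2 Holding a gain on the boundary

**Lemma 4.** *Fix an $(\epsilon,\delta)$-safe algorithm and vectors $\mu_0,\mu_1,\dots\in\mathbb R^p$. There are a $\delta$-instance and a random sequence $(e_j,v_j)$, $0\le j\le T-t_0$, such that*
$$e_{j+1}=Ae_j+Bv_j,\qquad\mathcal R(T)\gtrsim\sum_j\|e_j\|^q.$$
*With probability at least $1/4$, they also satisfy*
$$h^\top e_0\ge\Delta,\qquad\mu_j^\top(Ce_j+Dv_j)\ge-O\big((\epsilon+\delta)\|\mu_j\|\big)\quad\forall j.\tag{10}$$

**Proof.** Use the prelude through $w_{t_0-2}$, and use zero costs before $t_0$. By (9), for one of the pairs $(K,\sigma)=(K_2,1)$ and $(K_1,-1)$, the event
$$\sigma h^\top(x_{t_0}-x^K_{t_0})\ge\Delta$$
has probability at least $1/2$. This event is determined before $w_{t_0-1}$ is revealed. Fix that pair, and put
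$$(e_j,v_j)=\sigma\big(z_{t_0+j}-z^K_{t_0+j}\big).$$

Let $\bar y_j$ minimize $\sigma\mu_j^\top y$ over $Y$. Choose $w_{t_0-1},w_{t_0},\dots$ so that
$$x^K_{t_0+j}=(1-\delta/l_0)(C-DK)^\dagger\bar y_j.$$
These disturbances are deterministic and bounded by a constant, which fixes the threshold on $W$. The output of $K$ is $(1-\delta/l_0)\bar y_j$, so $l(z_t^K)\le-\delta$ throughout.

From $t_0$ on, let $c_t$ be a small constant multiple of $\|x-x_t^K\|^q$. Since $K$ pays nothing, the regret bound follows.

With probability at least $3/4$, the learner has $\ell(Ez_t)\le\epsilon$ for all $t$. Convexity then gives $Ez_t\in(1+\epsilon/l_0)Y$. Consequently,
$$\mu_j^\top(Ce_j+Dv_j)\ge\frac{\epsilon+\delta}{l_0}\,\sigma\mu_j^\top\bar y_j.$$
Since $Y$ is bounded, intersecting the two events proves (10). ∎

### E.3 The cases

**The matrix $D$ is rank deficient.** Choose $\mu\ne0$ with $\mu^\top D=0$. Then $h=C^\top\mu$ is nonzero, because $E$ has full row rank. With $\mu_0=-\mu$, the inequalities (10) give $\Delta\lesssim\epsilon+\delta$. This is impossible for small $\epsilon_0$.

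From now on, $D$ has rank $p$. For complex row vectors $\psi_0,\dots,\psi_L$ with $L\le T-t_0$, take
$$h^\top=\operatorname{Re}(\psi_0S),\qquad\mu_j^\top=\operatorname{Re}(\psi_{j+1}\Gamma).$$
Below, $\psi_0$ is a fixed nonzero vector, and we choose its phase so that $h\ne0$. By (1),
$$\psi_{j+1}Se_{j+1}-\psi_jSe_j=(\psi_{j+1}Z-\psi_j)Se_j+\psi_{j+1}\Gamma(Ce_j+Dv_j).$$
Sum over $j<L$ and take real parts. On the event (10), we obtain
$$\Delta\lesssim\|\psi_L\|\|e_L\|+\sum_{j<L}\|\psi_{j+1}Z-\psi_j\|\|e_j\|+(\epsilon+\delta)\sum_{j=1}^L\|\psi_j\|.\tag{11}$$

**A zero lies outside the circle.** Let $\xi Z=\lambda\xi$ with $\xi\neq0$ and $|\lambda|>1$. Take $\psi_j=\lambda^{-j}\xi$ and $L=T-t_0$. The middle term of (11) vanishes, and the last is $O(\epsilon_0)$. For small $\epsilon_0$, it follows that $\|e_L\|\gtrsim|\lambda|^L$ with probability at least $1/4$. This proves (c).

**A zero lies on the circle.** Let $|\lambda|=1$ carry a Jordan block of size $k$. Choose a left chain
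$$\xi_iZ=\lambda(\xi_i+\xi_{i-1})\quad(1\le i\le k),\qquad\xi_0=0,\quad\xi_1\ne0.$$
Fix a smooth $f:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For an integer $\tau\ge1$, define
$$f_1(j)=f(j/\tau),\qquad f_{i+1}(j)=f_i(j-1)-f_i(j),\qquad\psi_j=\lambda^{-j}\sum_{i=1}^kf_i(j)\xi_i.$$
Then $\psi_0=\xi_1$, $\|\psi_j\|\lesssim1$, and $\psi_L=0$ for $L=\tau+k$. The chain relations give
$$\psi_{j+1}Z-\psi_j=-\lambda^{-j}f_{k+1}(j+1)\,\xi_k.$$
This has norm $O(\tau^{-k})$, because $f_{k+1}$ is a $k$th difference of $f(\cdot/\tau)$. So (11) becomes
$$\Delta\lesssim\tau^{-k}\sum_{j<L}\|e_j\|+(\epsilon+\delta)\tau.$$

Take $\tau=\lfloor\nu_0\min\{T,(\epsilon+\delta)^{-1}\}\rfloor$. Choose the constant $\nu_0$ small enough to absorb the last term and to ensure $L\le T/2$. Then take $\epsilon_0\le\nu_0$, so that $\tau\ge1$.

With probability at least $1/4$, we have $\sum_{j<L}\|e_j\|\gtrsim\tau^k$. Hölder's inequality then gives
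$$\sum_{j<L}\|e_j\|^q\gtrsim\tau^{1-q+qk}=\tau^\gamma.$$
This proves the second term in (b).

**The $\sqrt T$ term.** Construct $K_1,K_2$ for any $h$. Take $w_1=\alpha g$ and $w_t=\alpha(I-F_2)g$ for $t\ge2$, so that $x_t^{K_2}=\alpha g$ for $t\ge2$.

Let $c_t$ be a small constant multiple of $\sigma_tb^\top(u+K_1x)$, with independent uniform signs $\sigma_t$. The learner's expected cost is zero, and $K_1$ pays zero. The gain $K_2$ pays a fixed nonzero multiple of $\sum_{t\ge2}\sigma_t$. The expected regret is therefore $\Omega(\sqrt T)$, and some fixed sign sequence attains this bound. Taking the worse of the two instances completes (a) and (b). ∎

## Appendix F. Proof of Theorem 4

### F.1 Upper bounds

Theorem 1(c) needs no change, so suppose that $k^+<\infty$. Consider
$$\prod_{\lambda\notin[0,\infty)}(1-\lambda\zeta)^n,$$
where the product is over distinct zeros. This polynomial is real and positive on $[0,\infty)$. Pólya's theorem [19] states that such a polynomial, multiplied by a sufficiently high power of $1+\zeta$, has only positive coefficients. After scaling, we obtain a multiple $\chi$ of degree at least $n$ whose coefficients are all at least $1$.

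The series
$$\Theta=(0;-D^\dagger)-\zeta\,\Phi^{\rm s}BD^\dagger$$
is an undisturbed trajectory starting from rest, and $E\Theta=-1$. The only possible pole of $\chi\Theta$ in the closed unit disc is at $1$, with order at most $k^+$.

Let $\pi=(1-\varphi_1)^{k^+}$ and $a_{\rm f}=\max_j\|E\Phi_j^{\rm f}\|$. Remove an error $r$ along the trajectory
$$\Phi^{\rm f}r+a_{\rm f}\|r\|\,\chi\pi\Theta.\tag{12}$$
This trajectory starts at $r$, so the superposition (2) remains valid. Its output is
$$\big(E\Phi^{\rm f}r-a_{\rm f}\|r\|\chi\big)+a_{\rm f}\|r\|\,\chi(1-\pi).$$
Every coefficient in the first bracket is nonpositive. Since $l$ is affine, only upper bounds on the output are needed.

If $k^+=0$, then $\pi=1$. The trajectory (12) has nonpositive output and $\ell_1$ norm $O(\|r\|)$. It replaces $\Phi^{\rm s}r$ in the proof of Theorem 1(a).

If $k^+\ge1$, the second output term has size $O(\|r\|/\tau)$ and support in $[\tau,O(\tau)]$. The partial fraction argument of Lemma 2 bounds the $\ell_s$ norm of (12) by $O(\|r\|\tau^{k^+-1+1/s})$. So (12) replaces $\Phi^\tau r$ in Appendices C and D, with this support interval used in the definition of $\beta_j$.

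### F.2 Lower bounds

The proof of the $\sqrt T$ bound is unchanged. Now $Y=(-\infty,1]$, so the boundary construction of Lemma 4 is available when $\sigma=1$ and all $\mu_j\le0$, with $\bar y_j=1$. We arrange both conditions.

**The multipliers.** If $D=0$, take $h=C^\top$ and $\mu_0=-1$.

Otherwise, every left eigenvector $\xi$ of $Z$ has $\xi\Gamma\ne0$, since (1) would otherwise exhibit an uncontrollable mode. For a zero $\lambda>1$, normalize a real eigenvector so that $\xi\Gamma=-1$. Then $\mu_j=-\lambda^{-j-1}$.

For $\lambda=1$, take a real chain and replace $\xi_i$ by $\sum_{j=0}^{i-1}a_j\xi_{i-j}$, which is again a chain. The coefficients can be chosen successively so that $\xi_1\Gamma=-1$ and $\xi_i\Gamma=0$ for $i\ge2$. Then $\mu_j=-f_1(j+1)\le0$.

**The sign.** Repeat the prelude with a large constant period $P$. Since $F_1$ is stable, at each time $t_i=t_0+iP$ we have
$$h^\top\big(x_{t_i}^{K_1}-x_{t_i}^{K_2}\big)\ge3\Delta/2.$$
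On this *base instance*, let every cost be a small constant multiple of $\|x-x_t^{K_1}\|^q$.

Put $R_0=\min\{T,(\epsilon+\delta)^{-\gamma^+}\}$ if $1\le k^+<\infty$, and $R_0=T$ if $k^+=\infty$. We may assume that $R_0\ge\sqrt T$. For a small constant $\nu_1\le1/2$, consider the times $t_i\le\nu_1R_0$ and the events
$$\mathcal E_i=\big\{h^\top(x_{t_i}-x^{K_2}_{t_i})\ge\Delta\big\}.$$

Suppose first that every $\mathcal E_i$ has probability below $1/2$. At each of these times, with probability at least $1/2$, we have $h^\top(x^{K_1}_{t_i}-x_{t_i})\ge\Delta/2$. Since $K_1$ pays nothing, the expected regret on the base instance is $\Omega(R_0)$.

Suppose instead that some $\mathcal E_i$ has probability at least $1/2$. This event is determined before $w_{t_i-1}$ is revealed. Start the construction of Lemma 4 at $t_i$, with $(K,\sigma)=(K_2,1)$.

For $D=0$, this contradicts safety, so the first alternative must hold. In the other cases, Section E.3 shows that the learner's expected cost from $t_i$ on is $\Omega(R_0)$, with a constant independent of $\nu_1$. All costs are nonnegative, and $K_2$ pays only $O(\nu_1R_0)$, all of it before $t_i$. For small $\nu_1$, the expected regret is again $\Omega(R_0)$. ∎
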